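# Discrete Packet Management by First Passage: A Short Derivation of the Stationary Age of Information Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Zhang's formulas for the stationary distribution of the age of information (AoI) in three discrete time systems with Bernoulli arrivals: Ber/G/1/1 with age-dependent probabilistic preemption, Ber/Geo/1/2, and Ber/Geo/1/2\*. By a known identity, the stationary AoI is distributed as the time until a packet generated after time zero is first delivered. With geometric service, this time depends on the initial state only through the queue length. Each system of size 2 therefore reduces to three scalar linear equations, and the same argument solves Ber/Geo/1/$c$ for every finite $c$. The system of size 1, and the joint age distributions for size 2, follow by cutting the sample path at the generation slot of one packet.

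**Index Terms.** Age of information, discrete time queues, packet management, first passage time, generating functions.

## I. Introduction

A monitor that tracks a remote process acts on the last sample it has received. The age of information (AoI) is the time elapsed since that sample was taken [1]. When a freshness deadline must be met with a prescribed probability, the whole distribution of this age is needed.

Costa, Codreanu and Ephremides [2] studied three ways to keep the age small: store no waiting packet, store one, or store one and let later arrivals overwrite it. Zhang [3] found the stationary AoI distributions of their discrete time versions, extending the treatment of size 1 in [4]. That proof follows the ages at the receiver, in the server and in the buffer together. It solves the resulting infinite balance equations and sums out the extra coordinates, with calculations filling eight appendices. In [5], generating functions are applied to balance equations of the same kind.

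Other methods are available. The formulas of [6], [7] express the AoI through the delay and the peak age of a typical delivered packet. Analysis at delivery epochs also underlies [8], the continuous time treatment of probabilistic preemption in [9], and Cao's recursion for slotted blocking queues of any finite size [10]. With a buffer, this route must handle the dependence between a packet's delay and the next interdelivery time. Matrix-geometric distributions are obtained in [11]. The absorbing chain method [12], [13] follows a tagged packet until it is lost or its successor is delivered, and then normalizes certain occupation probabilities.

We start instead from the observation that the AoI exceeds $k$ exactly when no packet generated in the last $k$ slots has been delivered. This observation is not ours. It appears for periodic arrivals in [14, Lemma 2], and its stationary form is stated in [10, Eq. (20)], where it is introduced to obtain lower bounds. A related backward representation for gossip networks is given in [15].

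In this paper we use the identity for exact calculation. Packets then need only the labels "old" and "new". Overwriting one new packet by another changes nothing, and the stationary queue length is the only stationary quantity required. The AoI distribution of a buffered system follows without any age vector, delay or peak age distribution, or conditioning on successful delivery. We also recover the finer results of [3], and use none of that paper's results in the proofs.

| Result in [3] | Proved here in |
|---|---|
| Size 1, general service and preemption (Theorem 2) | Theorem 1 |
| AoI for Ber/Geo/1/2 (Theorem 8) | Theorem 2, Corollary 2 |
| AoI for Ber/Geo/1/2\* (Theorem 14) | Theorem 3, and Corollary 3 for its three-part form |
| Joint and marginal age distributions for size 2 | Propositions 1 and 2 |

Section II gives the model and the identity. Sections III, IV and V treat the three policies. Section VI compares numerical values, and Section VII concludes.

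## II. System Model and the First Passage Identity

Time $k$ is the end of slot $k$. At the start of each slot, a packet is generated independently with probability $p\in(0,1)$. Deliveries occur at the ends of slots. A packet generated in slot $j$ has age $k-j+1$ at time $k$.

Let $Q_k$ be the number of packets in the system at time $k$, and $\Delta_k$ the age of the last delivered packet. For sizes 1 and 2, let $M_k$ and $L_k$ be the ages of the packets in service and in the buffer, with value 0 for an absent packet. The policies are as follows.

- **Ber/G/1/1/$g(m)$.** An arrival is admitted if the server is empty. If the server holds a packet of age $m$, the arrival is admitted in its place with probability $g(m)$ and is discarded otherwise.
- **Ber/Geo/1/$c$.** Service is first-come-first-served, and an arrival finding $c$ packets is discarded.
- **Ber/Geo/1/2\*.** As for $c=2$, except that an arrival finding two packets replaces the waiting one.

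Geometric service means that in each slot the packet in service is delivered independently with probability $\gamma\in(0,1)$. This includes a packet that entered the server at the start of that slot.

As in [3], the system is assumed to be in steady state. We write $\pi_{(n,m)}$ and $\pi_{(n,m,l)}$ for the distributions of $(\Delta,M)$ and $(\Delta,M,L)$, and $\Phi(z)=\mathbb E z^{\Delta}$ for $|z|<1$. With geometric service the steady state exists and is unique. Indeed, from any state of a system of size $c$, the empty state with AoI 1 is reached in $c+1$ slots with probability at least $[(1-p)\gamma]^c p\gamma$.

Call a packet *new* if it is generated in slot 1 or later, and *old* otherwise. Let $\tau$ be the first time at which a new packet is delivered.

**Lemma 1** (cf. [10], [14]). *In steady state, $\Delta$ and $\tau$ have the same distribution.*

*Proof.* At time $k$, a packet has age greater than $k$ exactly when it is old. Deliveries respect the order of generation, so $\{\Delta_k>k\}=\{\tau>k\}$. By stationarity, $\Delta_k$ is distributed as $\Delta$. ∎

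We use the notation

$$a=1-p,\quad b=1-\gamma,\quad r=ab,\quad s=1-r=\gamma+pb,\quad \delta=a-b=\gamma-p,$$

$$N=a\gamma^2+pb\gamma+p^2b^2=s^2-p\gamma,\qquad \beta=\frac{\gamma z}{1-bz}.$$

Thus $\beta$ is the generating function of a geometric service time. We do not assume $p<\gamma$. Formulas with $\delta$ in a denominator are read as limits when $p=\gamma$.

Coefficients are extracted by partial fractions. If a rational function $R$ vanishes at infinity, each pole $1/y$ contributes to $[z^n]R$ for all $n\ge0$ as follows. A simple pole contributes $Ky^n$, where $K$ is the value of $(1-yz)R$ at $1/y$. A double pole contributes $(Kn+K')y^n$, where $K$ is the value of $(1-yz)^2R$ there.

## III. Stationary AoI for Size 1: Ber/G/1/1 with Probabilistic Preemption

### A. General service times

Suppose that admitted packets need independent numbers of slots in the server, each distributed as $S\ge1$. For $m\ge 1$, put

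$$\kappa_m=\prod_{l=1}^{m-1}[1-pg(l)],\qquad w_m=\kappa_m\Pr\{S>m\},\qquad d_m=\kappa_m\Pr\{S=m\},\qquad v_m=pg(m)w_m .$$

An admitted packet is still present at age $m$ with probability $w_m$, and is delivered at age $m$ with probability $d_m$. Let $W,D,V$ be the generating functions of $w,d,v$.

**Theorem 1.** *Let $S$ and $g$ be arbitrary, and let the system be in steady state. Put $\lambda=[W(1)+D(1)/p]^{-1}$. Then*

$$\pi_{(n,0)}=\lambda\sum_{j=1}^n d_ja^{n-j}\quad(n\ge1),\qquad \pi_{(n,m)}=h_{n-m}w_m\quad(n>m\ge1),\tag{1}$$

*where*

$$h_k=p\pi_{(k,0)}+\sum_{j=1}^{k-1}h_{k-j}v_j .\tag{2}$$

*Consequently,*

$$\Phi(z)=\frac{\lambda D(z)}{1-az}\left(1+\frac{pW(z)}{1-V(z)}\right).\tag{3}$$

*Proof.* Define $h_k$ as the probability that $\Delta_0=k$ and a packet is admitted in slot 1, and define $\lambda=\sum_kh_k$.

The state at time $n$ is $(n,0)$ exactly when a packet is admitted in slot 1, is delivered at some time $j\le n$, and no arrival occurs in slots $j+1,\dots,n$. The state at time $m$ is $(k+m,m)$ exactly when $\Delta_0=k$ and a packet admitted in slot 1 is still present. These two statements give (1). Since the total mass is 1, we get $\lambda D(1)/p+\lambda W(1)=1$.

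Admission has probability $p$ from $(k,0)$ and $pg(j)$ from $(k,j)$, which gives (2). Finally, $\pi_{(n,0)}$ has generating function $G=\lambda D/(1-az)$, and by (2), $h_k$ has generating function $H=pG/(1-V)$. Hence $\Phi=G+HW$, which is (3). ∎

**Remark 1.** The transitions in [3] are written with a variable $B$, where $q_j=\Pr\{B=j\}$. They correspond to $\Pr\{S=1\}=q_1$ and $\Pr\{S=m+1\}=(1-q_1)q_m$. Then

$$d_1=q_1,\qquad d_{m+1}=(1-q_1)q_m\kappa_{m+1},\qquad w_m=(1-q_1)\kappa_m\Pr\{B\ge m\}.$$

Since $\pi_{(1,0)}=\lambda q_1$ and $\pi_{(n,1)}=(1-q_1)h_{n-1}$, equations (1), (2) and the value of $\lambda$ are exactly [3, Eqs. (6)–(9)]. Taking $g=0$ gives [3, Theorem 4].

### B. Geometric service times

The special preemption rule of [3] is defined by $1-p\tilde g(m)=a(N_p+m+1)/(N_p+m)$, where $N_p\ge0$ is an integer large enough that $\tilde g\ge0$.

**Corollary 1.** *Let service be geometric and $n\ge1$. For $g=0$,*

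$$\Pr\{\Delta=n\}=\frac{p\gamma^2}{s}\left[\frac{a\gamma}{\delta^2}(a^n-b^n)-\frac p\delta\,nb^n\right].\tag{4}$$

*For $g=\tilde g$, with $\nu=rN_p/(N_p+1)$,*

$$\Pr\{\Delta=n\}=\frac{p\gamma s}{1-\nu}\left[\frac{(a-\nu)a^{n-1}}{\gamma\delta}-\frac{(b-\nu)b^{n-1}}{p\delta}+\frac{(r-\nu)r^{n-1}}{p\gamma}\right].\tag{5}$$

*Proof.* Put $F=\sum_{m\ge1}\kappa_mb^{m-1}z^m$, so that $D=\gamma F$ and $W=bF$. From $v_m=b^m(\kappa_m-\kappa_{m+1})$ we get $1-V=(1-bz)F/z$. Thus

$$\Phi=\frac{\lambda\gamma(1-rz)F}{(1-az)(1-bz)}.$$

For $g=0$ we have $F=z/(1-bz)$. For $\tilde g$ the product telescopes to $\kappa_m=a^{m-1}(N_p+m)/(N_p+1)$, so $F=z(1-\nu z)/(1-rz)^2$. The condition $\Phi(1)=1$ gives $\lambda\gamma=p\gamma^2/s$ and $\lambda\gamma=p\gamma s/(1-\nu)$, respectively. Partial fractions and $\Phi(0)=0$ give (4) and (5). ∎

## IV. Stationary AoI for Larger Sizes: Ber/Geo/1/$c$

### A. The AoI distribution

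The queue length is a birth–death chain. From $i<c$ it rises with probability $pb$. It falls with probability $\mu_i=a\gamma$ from $0<i<c$, and with probability $\mu_c=\gamma$ from $c$. Its stationary probabilities therefore satisfy $\mu_ix_i=pb\,x_{i-1}$, that is,

$$x_i=x_0\rho^i\quad(i<c),\qquad x_c=ax_0\rho^c,\qquad \rho=\frac{pb}{a\gamma},\qquad \sum_{i=0}^cx_i=1.$$

For $c=2$,

$$(x_0,x_1,x_2)=\frac1N\,(a\gamma^2,\ pb\gamma,\ p^2b^2).\tag{6}$$

**Theorem 2.** *For the stationary Ber/Geo/1/$c$ queue with $1\le c<\infty$, and for $n\ge1$,*

$$\Pr\{\Delta=n\}=a\gamma x_0\left[\frac{p\gamma}{\delta^2}\left(a^n-b^n-n\delta b^{n-1}\right)+b^{n-1}\sum_{j=1}^c\binom nj\left(\frac pa\right)^j\right].\tag{7}$$

*Proof.* Let $\varphi_i=\mathbb E[z^\tau\mid Q_0=i]$. By Lemma 1, $\Phi=\sum_ix_i\varphi_i$.

If a packet is admitted in slot 1 behind $i$ old packets, then $\tau$ is the sum of $i+1$ geometric service times. If none is admitted, all packets are still old after one slot, and the problem restarts. Hence

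$$\begin{aligned}
\varphi_0&=p\beta+az\varphi_0,\\
\varphi_i&=p\beta^{i+1}+az(\gamma\varphi_{i-1}+b\varphi_i)\qquad(0<i<c),\\
\varphi_c&=z(\gamma\varphi_{c-1}+b\varphi_c).
\end{aligned}\tag{8}$$

Multiply equation $i$ by $x_i$ and add, using $\mu_{i+1}x_{i+1}=pb\,x_i$. On the right, the coefficient of $z\varphi_i$ is $(ab+pb)x_i=bx_i$ for $0<i<c$. It is $bx_c$ for $i=c$, and $(a+pb)x_0=(b+a\gamma)x_0$ for $i=0$. Therefore

$$(1-bz)\Phi=a\gamma x_0z\varphi_0+p\sum_{i<c}x_i\beta^{i+1}.$$

Substituting $\varphi_0=p\beta/(1-az)$ gives

$$\Phi=a\gamma x_0\left[\frac{p\gamma z^2}{(1-az)(1-bz)^2}+\sum_{j=1}^c\left(\frac pa\right)^j\frac{b^{j-1}z^j}{(1-bz)^{j+1}}\right].$$

The coefficient of $z^n$ is (7), by partial fractions for the first term and the binomial series for the others. ∎

**Corollary 2** ([3, Theorem 8]). *For $c=2$ and $n,k\ge1$,*

$$\Pr\{\Delta=n\}=\frac{pa^2\gamma^4}{N\delta^2}(a^n-b^n)-\frac{p^2a\gamma^3}{N\delta}\,nb^n+\frac{p^2\gamma^3}{N}\binom n2b^{n-1},\tag{9}$$

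$$\Pr\{\Delta>k\}=\frac{a^3\gamma^4}{N\delta^2}a^k-\frac{b^k}{N}\left[\frac{pb}{\delta}\left(\frac{a^2\gamma^3}{\delta}+p^2b\right)+p^2\gamma\left(\frac{r\gamma}{\delta}-\frac{2-\gamma}2\right)k-\frac{p^2\gamma^2}2k^2\right].\tag{10}$$

*Proof.* Insert (6) in (7) and use $a\gamma-\delta=pb$ to get (9). Equation (10) follows from

$$\sum_{n>k}nb^n=\frac{b^{k+1}(1+k\gamma)}{\gamma^2},\qquad \sum_{n>k}\binom n2b^{n-1}=\frac{b^k\,[2b+k\gamma(2-\gamma)+k^2\gamma^2]}{2\gamma^3}.\qquad ∎$$

### B. Ages of the packets in service and in the buffer

In [3], the distributions of $M$ and $L$ are called the system time and waiting time distributions. We now obtain them together with the joint distribution.

**Proposition 1.** *For the stationary Ber/Geo/1/2 queue, put $e_k=x_0p\gamma(a^k-b^k)/\delta$ and $u_k=x_1\gamma b^{k-1}$. Then, for $k,m\ge1$ and $1\le l<m$,*

$$\begin{aligned}
\pi_{(k,0,0)}&=e_k,\\
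\pi_{(k+m,m,0)}&=pb\,r^{m-1}e_k+\gamma b^{m-1}(1-a^m)u_k,\\
\pi_{(k+m,m,l)}&=pb^l\,\pi_{(k+m-l,m-l,0)}.
\end{aligned}\tag{11}$$

*Also, $\Pr\{M=m\}=[1+(m-1)p]u_m$ and $\Pr\{L=l\}=x_2\gamma b^{l-1}$ for all $m,l\ge1$.*

*Proof.* The event $\{M_k>k,\,Q_k=1\}$ says that the system holds one old packet and nothing else. Either $Q_0=1$ and nothing has happened, or $Q_0=2$ and there has been exactly one delivery, with no arrival after it. The probability is

$$x_1r^k+x_2\gamma b^{k-1}\sum_{j=1}^ka^{k-j}=x_1b^k.$$

Taking differences gives $\Pr\{M=k,Q=1\}=u_k$.

In a given slot, a delivery at age $j+1$ that empties the system has probability $x_0p\gamma$ for $j=0$, and $u_ja\gamma=x_0p\gamma b^j$ for $j\ge1$. Requiring no later arrival gives $\pi_{(k,0,0)}=x_0p\gamma\sum_{j=0}^{k-1}b^ja^{k-1-j}=e_k$.

If the state at time $m$ is $(k+m,m,0)$, the packet in service arrived in slot 1, and its predecessor had age $k$ at time 0. There are two cases.

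- If $Q_0=0$, there must be no delivery and no further arrival. This contributes $e_k\,pa^{m-1}b^m$.
- If $Q_0=1$, there must be exactly one delivery, with no arrival after it. This contributes $u_k\,p\gamma b^{m-1}\sum_{j=1}^ma^{m-j}$.

This proves the second line of (11). A waiting packet has age $l$ exactly when it arrived behind a single packet and $l$ slots have passed without delivery. This proves the third line. It also gives $\Pr\{L=l\}=x_1pb^l$ and $\Pr\{M=m\}=u_m+\sum_{l=1}^{m-1}pb^lu_{m-l}$, which are the stated marginals. ∎

## V. Stationary AoI with Replacement: Ber/Geo/1/2\*

### A. The AoI distribution

**Theorem 3.** *For the stationary Ber/Geo/1/2\* queue and $n\ge1$,*

$$\Pr\{\Delta=n\}=\frac{p\gamma}{\delta}(a^n-b^n)+\frac{p\gamma^2}{bN}\,n\left[(s+a\gamma)b^n+sr^n\right]-\frac\gamma b\left[1+\frac{\gamma s(1+a)}N\right](b^n-r^n).\tag{12}$$

*Proof.* Replacement does not affect the queue length, so (6) still holds. Define $\varphi_i$ as before. Again $\varphi_0=p\beta/(1-az)$.

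Suppose that $Q_0\ge1$ and a packet arrives in slot 1. The buffer then holds a new packet until the first delivery, however often it is overwritten. So $\tau$ is the time of the second delivery, and

$$\varphi_i=p\beta^2+az(\gamma\varphi_{i-1}+b\varphi_i)\qquad(i=1,2).\tag{13}$$

With $\theta=a\gamma z/(1-rz)$, this reads $\varphi_i=\theta\varphi_{i-1}+p\beta^2/(1-rz)$. Lemma 1 gives

$$\Phi=(x_0+x_1\theta+x_2\theta^2)\varphi_0+(x_1+x_2+x_2\theta)\frac{p\beta^2}{1-rz}.\tag{14}$$

It remains to read off the coefficients, and by continuity we may take $p\ne\gamma$. The function (14) vanishes at infinity. It has a simple pole at $1/a$ and double poles at $1/b$ and $1/r$.

- At $z=1/a$ we have $\theta=1$ and $\beta=\gamma/\delta$. The coefficient of $a^n$ is $p\gamma/\delta$.
- At $z=1/b$ we have $1-rz=p$ and $x_2\theta=ax_1$. The coefficient of $nb^n$ is $(x_1+x_2+ax_1)\gamma^2/b^2=p\gamma^2(s+a\gamma)/(bN)$.
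- At $z=1/r$ we have $\beta=-\gamma/(pb)$, $\varphi_0=1$ and $(1-rz)\theta=\gamma/b$. The coefficient of $nr^n$ is $x_2[\gamma^2/b^2+\gamma^3/(pb^3)]=p\gamma^2s/(bN)$.

The conditions $\Pr\{\tau=0\}=0$ and $\Pr\{\tau=1\}=x_0p\gamma$ fix the coefficients of $b^n$ and $r^n$, giving (12). ∎

### B. Ages of the packets in service and in the buffer

In [3], the distribution (12) is written as a sum of three parts, one for each queue length. We recover these parts from the joint distribution.

**Proposition 2.** *For the stationary Ber/Geo/1/2\* queue and $k\ge1$,*

$$e_k^*:=\pi_{(k,0,0)}=pa^{k-1}-pb\left(1+\frac{p\gamma s}Nk\right)r^{k-1},\tag{15}$$

$$t_k:=\Pr\{M=k\}=\frac{p\gamma}N\left[(s+a\gamma)b^k-sr^k\right],\qquad \Pr\{L=k\}=x_2sr^{k-1}.\tag{16}$$

*For $m\ge1$ and $1\le l<m$,*

$$\pi_{(k+m,m,0)}=pr^{m-1}\left(be^*_k+m\gamma t_k\right),\tag{17}$$

$$\pi_{(k+m,m,l)}=pa^{l-1}b^{m-1}\left[pbe^*_k+\gamma(1-a^{m-l})t_k\right].\tag{18}$$

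*Proof.* Every arrival enters the system. So $\{\Delta_k>k,\,Q_k=0\}$ occurs exactly when there has been no arrival and all initial packets have left. Hence

$$\Pr\{\Delta>k,\,Q=0\}=a^k\left[1-(x_1+x_2)b^k-x_2k\gamma b^{k-1}\right].$$

The server holds an old packet at time $k$ in two cases. Either the initial service is unfinished, or $Q_0=2$ and there has been exactly one delivery, with no arrival before it. Hence

$$\Pr\{M>k\}=(x_1+x_2)b^k+x_2\gamma b^{k-1}\sum_{j=1}^ka^j=(x_1+x_2+ax_1)b^k-ax_1r^k.$$

The buffer holds an old packet exactly when $Q_0=2$ and nothing has happened, so $\Pr\{L>k\}=x_2r^k$. Taking differences gives (15) and (16), using $(x_1+x_2)s-px_1=pb$.

Now let $(\Delta_m,M_m)=(k+m,m)$, so that the packet in service arrived in slot 1. There are two cases.

- $Q_0=0$ and $\Delta_0=k$, and there is no delivery in slots $1,\dots,m$.
- $M_0=k$, there is exactly one delivery, in some slot $j\le m$, and there is no arrival in slots $2,\dots,j$.

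For $L_m=0$ there must be no arrival after slot 1. The two cases contribute $e^*_k\,pa^{m-1}b^m$ and $t_k\,pa^{m-1}m\gamma b^{m-1}$, which gives (17).

For $L_m=l\ge1$ the last arrival must be in slot $m-l+1$, which forces $j\le m-l$. The two cases contribute $e^*_k\,p^2a^{l-1}b^m$ and $t_k\,p^2a^{l-1}\gamma b^{m-1}\sum_{j=1}^{m-l}a^{j-1}$, which gives (18). ∎

Relations equivalent to (11), (17) and (18) occur in [3], where they are reached by iterating the balance equations.

**Corollary 3** ([3, Theorem 14]). *For the same queue, let $G_i(z)=\sum_n\Pr\{\Delta=n,Q=i\}z^n$. The coefficients of $G_0$ are (15), and*

$$G_1=\frac{p^2b\gamma z^2}{(1-rz)^2}\left[\frac1{1-az}+\frac{\xi_1}{1-bz}-\frac{\xi_2}{1-rz}\right],\qquad G_2=\frac{pbz}{1-bz}\,G_1,\tag{19}$$

*where $\xi_1=\gamma(s+a\gamma)/N$ and $\xi_2=s(pb+a\gamma)/N$.*

*Proof.* By (15) and (16),

$$G_0=\frac{p\gamma z}{1-rz}\left[\frac1{1-az}-\frac{pbs}{N(1-rz)}\right],\qquad T:=\sum_{k\ge1}t_kz^k=\frac{pb\gamma z}N\left[\frac{s+a\gamma}{1-bz}-\frac{as}{1-rz}\right].$$

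By (17), $G_1=\dfrac{pbz}{1-rz}G_0+\dfrac{p\gamma z}{(1-rz)^2}T$, which is the first formula.

A slot ends with two packets exactly when there is no delivery and it began either with two packets, or with one packet and an arrival. The AoI then grows by one. Thus $G_2=bzG_2+pbzG_1$. ∎

The Appendix lists the coefficients of (19), which are the expressions printed in [3].

## VI. Numerical Comparison

Take $p=1/5$ and $\gamma=1/3$, as in [3]. Then $a=4/5$, $b=2/3$ and $r=8/15$. Equations (9) and (12) become, respectively,

$$\frac{10}{17}(a^n-b^n)+\frac{n^2-9n}{136}b^n,\qquad \frac{34a^n+(11n-131)b^n+(7n+97)r^n}{68}.$$

These agree with [3, Eqs. (118), (123)].

For preemption with $N_p=4$, equation (5) gives

$$\Pr\{\Delta=n\}=\frac{49a^n-63b^n+14r^n}{86}.$$

This agrees with the numerical formula [3, Eq. (115)] at $n=1,2$, but not with its expression for $n\ge3$. That calculation uses $\pi_{(5,1)}=382928/32653125$, whereas (1) and (2), and hence [3, Theorem 2] itself, give $375760/32653125$. With the corrected distribution, preemption lowers the mean AoI in this example from about $7.86$ to about $7.40$.

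## VII. Conclusion

We have rederived the stationary AoI distributions of [3] for all three policies. For size 1, it is enough to describe two events in terms of the last admitted packet. For the buffered systems with geometric service, Lemma 1 reduces the problem to the first-step equations (8) and (13). The blocking argument also covers the finite sizes $c\ge3$, which were left for future work in [3] and have since been characterized recursively in [10]. Our arguments for buffered systems rely on memoryless service, and we make no claim about other service distributions there.

## Appendix: Coefficients in Corollary 3

For $y\in\{a,b,r\}$, let $f_y(n)$ be the coefficient of $z^n$ in $p^2b\gamma z^2/[(1-rz)^2(1-yz)]$. Let $\tilde f_y(n)$ be the coefficient after multiplication by $pbz/(1-bz)$. By (19),

$$\Pr\{\Delta=n,Q=1\}=f_a(n)+\xi_1f_b(n)-\xi_2f_r(n),\tag{20}$$

$$\Pr\{\Delta=n,Q=2\}=\tilde f_a(n)+\xi_1\tilde f_b(n)-\xi_2\tilde f_r(n).\tag{21}$$

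For $n\ge2$, summing $f_y(n)=p^2b\gamma\sum_{j=0}^{n-2}(j+1)r^jy^{n-2-j}$ gives

$$\begin{aligned}
f_a(n)&=\frac{p^2b}{a\gamma}\left\{a^{n-1}-[1+(n-1)\gamma]r^{n-1}\right\},\\
f_b(n)&=\gamma\left\{b^{n-1}-[1+(n-1)p]r^{n-1}\right\},\\
f_r(n)&=p^2b\gamma\binom n2r^{n-2}.
\end{aligned}$$

The sequences $\tilde f_y$ are determined by $\tilde f_y(2)=0$ and $\tilde f_y(n+1)-b\tilde f_y(n)=pbf_y(n)$. Substitution shows that the solutions are

$$\begin{aligned}
\tilde f_a(n)&=p^2b^2\left\{\frac{p\,a^{n-2}}{\gamma\delta}-\frac{\gamma\,b^{n-2}}{p\delta}+\left(\frac1p+\frac1\gamma+n-2\right)r^{n-2}\right\},\\
\tilde f_b(n)&=\gamma\left\{[p(n-2)-2a]b^{n-1}+[p(n-2)+2]r^{n-1}\right\},\\
\tilde f_r(n)&=\gamma b\left\{b^{n-2}-\left[1+p(n-2)+p^2\binom{n-1}2\right]r^{n-2}\right\}.
\end{aligned}$$

Note that $s+a\gamma=p+2\gamma-2p\gamma$ and $pb+a\gamma=p+\gamma-2p\gamma$. The three terms of (20) are therefore the three summands of [3, Eq. (98)].

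In [3, Eq. (99)], the first and third summands are $\tilde f_a$ and $\xi_1\tilde f_b$. The second and fourth add up to $-\xi_2\tilde f_r$: their terms in $\binom{n-1}2r^{n-2}$ have combined coefficient $p^2\gamma bs(pb+a\gamma)/N$, and the remaining terms agree as written.
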